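# Reading features off a diffusion model: critical windows mark a computational threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models commit to features of their output during short intervals called critical windows. Existing theory locates the window of a feature that is specified in advance. We ask whether the features themselves can be recovered from the model.

We analyze a simple procedure that noises and denoises every input with the same random seed. Suppose that a label with $K$ values accounts for what the sampler has decided by some time. We prove that the procedure extracts, in time $\mathrm{poly}(d,K)$, every feature decided $O(\ln\ln(dK))$ earlier. It needs no labels and only an $L^2$-accurate score. The classes may overlap, share their means and fail to be log-concave, and the features may be continuous.

Conversely, a feature decided $O(\ln\ln d)$ too late can be cryptographically hard to recover, even from exact scores and labeled samples. The order of critical windows is therefore a computational threshold.

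## 1 Introduction

A diffusion model settles different aspects of an image at different times. Class, background and color each become fixed during a short part of the sampling trajectory [Georgiev et al. 2023; Raya and Ambrogioni 2023; Biroli et al. 2024; Sclocchi et al. 2025]. Li and Chen [2024] named these intervals *critical windows* and located them for mixtures of strongly log-concave distributions. Between two times $T_{\rm lower}$ and $T_{\rm upper}$, noising and denoising erases the variation within a class while preserving the class.

Much of the interest in critical windows comes from interpretability. But the theory takes the classes as given, and Li and Chen leave open how to identify and extract features systematically. It is not clear that this is possible. A model trained to denoise might make a decision that no efficient observer can recognize. This leads to our question:

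> *When a diffusion model decides a feature, can we efficiently find out from the model what it has decided?*

### 1.1 General framework

Let $X\sim p$ be a data point in $\mathbb R^d$ and let $Z$ be an independent standard Gaussian. Up to scaling, the state of the sampler at noise level $\sigma$ is $X+\sigma Z$. We measure time by $\ln\sigma$, so sampling runs from large times to small times. The corresponding Ornstein–Uhlenbeck time is $\frac12\ln(1+\sigma^2)$.

A *feature* is any random vector $F$ with $|F|\le1$ that is jointly distributed with $X$. It can be a one-hot class label or a continuous quantity such as color. The part of $F$ still undecided at noise $\sigma$ is
$$\mathrm{mmse}_F(\sigma)=\mathbb E\,\big|F-\mathbb E[F\mid X+\sigma Z]\big|^2 .$$

**Counting decisions.** Call a distribution *featureless* at noise $\Psi$ if noising to level $\Psi$ and denoising leaves every statistic with correlation at most $1/2$ with its original value. Let $K_\epsilon(\Psi)$ be the least number of featureless classes that account for all but $\epsilon$ of the mass of $p$. This number is finite for every $p$ with finite second moment. The classes need not be separated.

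### 1.2 Our contributions

**Extracting features.** Our main result is an algorithm that applies to any such distribution.

**Theorem 1** (Informal, see Theorem 4 and Corollary 9). *Let $K=K_\epsilon(\Psi)$ and $\sigma_*=\Psi\cdot\mathrm{polylog}(dK/\epsilon)/\epsilon$. From an $L^2$-accurate score and unlabeled samples, one can construct in time $\mathrm{poly}(d,K,1/\epsilon)$ a partition of $\mathbb R^d$ into $\lceil K/\epsilon\rceil$ cells. For every feature $F$, the cell of $X$ predicts $F$ with expected squared error at most $\mathrm{mmse}_F(\sigma_*)+O(\epsilon)$.*

One small partition is thus as informative as the whole $d$-dimensional state of the sampler at noise $\sigma_*$. Any feature decided by then can be learned from $O(K/\epsilon^2)$ labels. If the classes themselves are decided by then, they are recovered with no labels.

**A threshold.** Suppose the classes have Poincaré constant $\Psi^2$, which makes them featureless at noise $\Psi$. By analogy with Li and Chen, put $T_{\rm lower}=\ln\Psi$, and let $T_{\rm upper}$ be the largest time at which $F$ is predictable with error $\epsilon$. For constant $\epsilon$ and $K\le\mathrm{poly}(d)$, Theorem 1 recovers $F$ in polynomial time whenever
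$$T_{\rm upper}-T_{\rm lower}\ge C\ln\ln d .$$
The sign of this gap cannot be reversed.

**Theorem 2** (Informal, see Theorem 11). *Assume that quadratic residuosity is subexponentially hard. There are mixtures of nine classes with $T_{\rm upper}-T_{\rm lower}\ge-C\ln\ln d$ whose exact scores are efficiently computable, but whose class label cannot be learned in polynomial time.*

Critical times typically range over an interval of length $\Theta(\ln d)$, so the two theorems locate the threshold up to a lower-order term.

**Techniques.** The algorithm alternates short noising and denoising steps, with the same noise for all inputs. We show that this shrinks each class from radius about $\sqrt d$ to polylogarithmic radius. There are two main ingredients.

First, the algorithm adds slightly more noise than it removes. For *any* mixture, this keeps the mixture score close to the score of the starting class along the whole trajectory (Lemma 6). This replaces the usual separation assumption.

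Second, a Poincaré inequality alone makes the denoiser of a class contractive at typical points (Lemma 8). This replaces log-concavity.

## 2 Related work

**Comparison to Li and Chen [2024] and Li et al. [2025].** These works describe the output of noising and denoising in terms of total variation distances between given sub-mixtures. The second removes the log-concavity assumption and covers other samplers. Achilli et al. [2026] and Handke et al. [2026] also locate the windows of given classes. Our algorithm is not told the classes.

**Structure from scores.** Chewi et al. [2025] derive parameter and density estimation from score estimation. Koehler and Vuong [2024] analyze Langevin dynamics started from data on log-concave mixtures, and Kang et al. [2026] study chains of noising and denoising steps as samplers. Moreira et al. [2026] use the spectrum of the denoising operator for guidance, and Wang et al. [2026] relate modes of the noised density to concept hierarchies. We know of no earlier polynomial-time extraction guarantee comparable to Theorem 1.

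**Clustering from samples.** Hopkins and Li [2018], Kothari et al. [2018] and Liu and Li [2022] cluster Gaussian or Poincaré components whose means are separated. Our classes may share all moments up to order $\Omega(\ln d/\ln\ln d)$. The additional resource is the score.

**Sources of the tools.** Coalescence under common noise is classical; see Flandoli et al. [2017]. Lemma 5 is a nonstationary form of the decomposition of Lyons and Zheng [1988]. For log-concave measures, covariance bounds like Lemma 8 are central to stochastic localization [Eldan 2013; Klartag and Lehec 2022]. The polynomial deconvolution in our proof is the Appell construction, used with Poincaré inequalities by Liu and Li [2022] and in recent work on the KLS conjecture (see Li and Zadik [2026]). Proposition 10 is an entropic version of expander decomposition [Kannan et al. 2004]. The lower bound combines the rerandomization of Goldwasser and Micali [1984] with reversible Brownian computation [Bennett 1982].

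## 3 Technical preliminaries

### 3.1 Probability and diffusion basics

All data distributions have finite second moment. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|W\|_k=(\mathbb E|W|^k)^{1/k}$, and $q_\sigma=q*\mathcal N(0,\sigma^2\mathrm{Id})$. Constants in $O(\cdot)$ and $\lesssim$ are absolute.

If $u(x)=\mathbb E\,g(x+\sigma Z)$, then Bessel's inequality and Cauchy–Schwarz give
$$|\nabla u(x)|^2\le\sigma^{-2}\,\mathrm{Var}\,g(x+\sigma Z),\tag{1}$$
$$|u(x)-u(x')|^2\le\big(e^{|x-x'|^2/\sigma^2}-1\big)\,\mathrm{Var}\,g(x+\sigma Z).\tag{2}$$
For $Y=X+Z$, Jensen's inequality gives $\mathbb E[e^{|X-y|^2/2}\mid Y=y]\le e^{\mathbb E|X-y|^2/2}$. Hence posterior moments grow at most polynomially in $y$, and scores at most linearly. In particular, the differential equations below have unique global solutions.

**Poincaré inequalities.** A distribution has Poincaré constant at most $\Psi^2$ if $\mathrm{Var}f\le\Psi^2\,\mathbb E|\nabla f|^2$ for smooth $f$. Poincaré constants are subadditive under convolution. The inequality implies [Bakry et al. 2014, §4.4]
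$$\mathbb P\big(|X-\mathbb EX|>\Psi\sqrt d+x\big)\le6e^{-x/\Psi}.\tag{3}$$

For $X\sim q$ and $Y=X+\sigma Z$, define
$$\varrho^2(q,\sigma)=\sup_f\frac{\mathrm{Var}\,\mathbb E[f(X)\mid Y]}{\mathrm{Var}f(X)}=\sup_g\frac{\mathrm{Var}\,\mathbb E[g(Y)\mid X]}{\mathrm{Var}\,g(Y)}.$$
The suprema agree because the two conditional expectations are adjoint. We call $q$ **featureless at noise $\Psi$** if $\varrho^2(q,\Psi)\le1/2$. The following relations are standard [Y. Chen et al. 2022; Klartag and Ordentlich 2024].

**Lemma 3.** *(a) If $q$ has Poincaré constant at most $\Psi^2$, then $\mathrm{Var}\,g(Y)\le(1+\Psi^2/\sigma^2)\,\mathbb E\,\mathrm{Var}(g(Y)\mid X)$. In particular, $q$ is featureless at noise $\Psi$.*

*(b) For any $q$, the Poincaré constant of $q_\sigma$ is at most $\sigma^2/(1-\varrho^2(q,\sigma))$.*

*Proof.* Part (a) follows from the law of total variance and (1). For (b), the Gaussian Poincaré inequality gives $(1-\varrho^2)\mathrm{Var}\,g\le\mathbb E\,\mathrm{Var}(g\mid X)\le\sigma^2\mathbb E|\nabla g|^2$. ∎

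**Diffusions.** Let $dy_t=b_t(y_t)\,dt+\sqrt a\,dB_t$ have a smooth drift of linear growth and smooth positive marginals $P_t$, with $\mathbb E\int(|b_t|^2+|\nabla\ln P_t|^2)\,dt<\infty$. We use two facts.

- Its time reversal is a diffusion with the same noise coefficient and drift $-b_t+a\nabla\ln P_t$ [Föllmer 1985; Cattiaux et al. 2023].
- If an interpolated Euler scheme has drift $\hat b$ and the same initial law, the KL divergence of the path law of $y$ from that of the scheme is at most $\frac1{2a}\mathbb E\int|b-\hat b|^2dt$, evaluated along $y$. This is Girsanov's theorem as used by S. Chen et al. [2023, §5.2].

### 3.2 Main framework: noising and denoising with a fixed seed

Fix $0<\epsilon\le1/2$ and a decomposition
$$p=\sum_{i=0}^Kw_ip^i,\qquad w_0\le\epsilon,\qquad p^1,\dots,p^K\text{ featureless at noise }\Psi .$$
The least possible $K$ is $K_\epsilon(\Psi)$. Let $I$ be the class label of $X$. The algorithm knows $K$ and $\Psi$, but not the decomposition. For a large absolute constant $C_1$, set
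$$L=\ln\frac{2dK}{\epsilon},\quad \sigma=C_1L^6\Psi,\quad \kappa=\frac1L,\quad n=\Big\lceil\frac{dL^2}{\epsilon^2}\Big\rceil,\quad h=\frac Ln,\quad \sigma_k^2=\sigma^2(1+\kappa kh).$$

**Assumption 1** (Score accuracy). The estimates $\hat s_0,\dots,\hat s_{n-1}$ satisfy
$$\frac{\sigma^2}{n}\sum_{k<n}\mathbb E_{p_{\sigma_k}}|\hat s_k-\nabla\ln p_{\sigma_k}|^2\le\frac{\epsilon^2}{L}.$$

**The fixed-seed map.** Draw a seed $\omega=(\xi_0,\dots,\xi_n)$ of independent standard Gaussians, once for all inputs. Given $x$, compute
$$x_0=x+\sigma\xi_0,\qquad x_{k+1}=x_k+h\sigma^2\hat s_k(x_k)+\sigma\sqrt{(2+\kappa)h}\;\xi_{k+1},$$
and output $\Phi(x)=x_n$. Each update combines a short denoising step with a slightly longer noising step. Over the run, the noise variance rises from $\sigma^2$ to $2\sigma^2$.

## 4 Master theorem for feature extraction

**Theorem 4.** *Under Assumption 1, let $r=C_2L^{3/2}\sigma$ for a large absolute constant $C_2$, and let $\sigma_*=L^{3/2}\sigma/\epsilon$.*

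*(a) (Classes collapse.) There are random points $z_1,\dots,z_K$, with $(\omega,z_1,\dots,z_K)$ independent of $(X,I)$, such that*
$$\mathbb P\big(I\ne0\text{ and }|\Phi(X)-z_I|\le r\big)\ge1-O(\epsilon).$$

*(b) (Features survive.) For every feature $F$ there is a deterministic $(2/\sigma_*)$-Lipschitz function $g$, with $|g|\le1$, such that*
$$\mathbb E|F-g(\Phi(X))|^2\le\mathrm{mmse}_F(\sigma_*)+O(\epsilon).$$

Throughout this section we rescale so that $\sigma=1$.

### 4.1 The exact process

For $t\in[0,L]$, let $P_t$ and $P^i_t$ be $p$ and $p^i$ convolved with $\mathcal N(0,(1+\kappa t)\mathrm{Id})$. Denote their scores by $s_t$ and $s^i_t$. The *exact process* is
$$dy_t=s_t(y_t)\,dt+\sqrt{2+\kappa}\,dB_t,\qquad y_0=X+\xi_0 .$$
Since $\partial_tP_t=\frac\kappa2\Delta P_t$, the densities $P_t$ solve its Fokker–Planck equation. Thus $y_t\sim P_t$, and the time reversal has drift $(1+\kappa)s_t$.

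Choose $B$ with increments $B_{(k+1)h}-B_{kh}=\sqrt h\,\xi_{k+1}$. Let $\hat y$ be the interpolated algorithm, which has drift $\hat s_k(\hat y_{kh})$ on $[kh,(k+1)h)$. Then $\hat y_L=\Phi(X)$. Write $\mathcal L=\Delta+\langle s_t,\nabla\rangle$.

**Lemma 5.** *For a smooth function $\varphi(t,y)$ and $0\le a<b\le L$, put $\delta\varphi=\varphi(b,y_b)-\varphi(a,y_a)$. Then*
$$\delta\varphi=\int_a^b\big(\partial_t+\mathcal L+\tfrac\kappa2\Delta\big)\varphi\,dt+M,\qquad
-\delta\varphi=\int_a^b\big(-\partial_t+(1+\kappa)\mathcal L-\tfrac\kappa2\Delta\big)\varphi\,dt+\bar M .$$
*Here $M$ and $\bar M$ are terminal values of continuous local martingales started at zero, in the forward and reversed filtrations. Each has quadratic variation $(2+\kappa)\int_a^b|\nabla\varphi|^2dt$.*

*If a possibly vector-valued $\varphi$ solves one of the equations*
$$\partial_t\varphi=-\tfrac\kappa2\Delta\varphi,\qquad\qquad\partial_t\varphi=\kappa\mathcal L\varphi-\tfrac\kappa2\Delta\varphi,\tag{4}$$
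*then $\mathbb E|\delta\varphi|^2\le3\int_a^b\mathbb E|\nabla\varphi|^2dt$.*

*Proof.* Apply Itô's formula to the process and to its reversal. Under either equation in (4), the two integrands are $\mathcal L\varphi$ and $(1+\kappa)\mathcal L\varphi$ in some order. Eliminating $\int\mathcal L\varphi\,dt$ expresses $\delta\varphi$ as a convex combination of $M$ and $-\bar M$. The Itô isometry finishes the proof. ∎

The second equation in (4) holds for every ratio $R_t/P_t$ with $\partial_tR_t=\frac\kappa2\Delta R_t$. This includes $P^i_t/P_t$ and the posterior mean of $X$.

The next lemma is the reason for taking $\kappa>0$. It uses nothing about the classes.

**Lemma 6.** *Let $x=\ln\frac1{w_i\epsilon}$. Conditionally on $I=i$, with probability at least $1-3\epsilon$,*
$$E:=\int_0^L|s_t(y_t)-s^i_t(y_t)|^2dt\le\frac{28x}{\kappa^2}.$$

*Proof.* Let $u=\ln(P^i_t/P_t)$, so that $E=\int|\nabla u|^2dt$. Since $e^u$ solves the second equation in (4),
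$$\partial_tu=\kappa\mathcal Lu-\tfrac\kappa2\Delta u+\tfrac\kappa2|\nabla u|^2 .$$
With $S=\int_0^L\mathcal Lu\,dt$, Lemma 5 gives
$$\delta u=(1+\kappa)S+\tfrac\kappa2E+M,\qquad-\delta u=S-\tfrac\kappa2E+\bar M .$$
Eliminating $S$,
$$\tfrac\kappa2E=\delta u+\frac{-M+(1+\kappa)\bar M}{2+\kappa}\le\delta u+\max(-M,\bar M).$$

Both quadratic variations are at most $3E$. By the exponential supermartingale with parameter $\kappa/6$, each of $-M$ and $\bar M$ exceeds $\kappa E/4+6x/\kappa$ with probability at most $e^{-x}$. Conditionally on $I=i$, each probability is at most $e^{-x}/w_i=\epsilon$.

Next, $u\le\ln(1/w_i)$ everywhere, and $P_0^i(u(0,\cdot)<\ln\epsilon)\le\epsilon$. So $\delta u\le x$ with conditional probability at least $1-\epsilon$. Outside these three events, $\kappa E/4\le x+6x/\kappa$, which gives the claim because $\kappa\le1$. ∎

We need two more lemmas, proved in Appendix A.

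**Lemma 7.** *With $k=\lfloor t/h\rfloor$, we have $\int_0^L\mathbb E|\hat s_k(y_{kh})-s_t(y_t)|^2dt\lesssim\epsilon^2$. The laws of $(X,I,F,y)$ and $(X,I,F,\hat y)$ are within $O(\epsilon)$ in total variation.*

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. Let $\ell\ge C_0\ln(2d)$ be a power of two, and let $X$ have Poincaré constant at most $\alpha^2$, where $\alpha=1/(10\ell^2)$. Put $Y=X+Z$ and*
$$A(y)=\mathrm{Cov}(X\mid Y=y),\qquad A^*(y)=\sup_{|u|\le e^{-\ell/10}}\|A(y+u)\|_{\rm op}.$$
*Then $\|A^*(Y)\|_{\ell-1}\le\ell^{-4}$.*

### 4.2 Proof of Theorem 4(a)

Let $\ell$ be a power of two in $[CL^3,2CL^3]$ for a large absolute constant $C$. Put $\rho=e^{-\ell/9}$, and take $C_1$ large enough that $\Psi\le1/(20\ell^2)$. In Steps 1–3, fix a class $i\ge1$.

**Step 1: the class dynamics is locally stable.** By Lemma 3(b), $p^i_\Psi$ has Poincaré constant at most $2\Psi^2$. The law $P^i_t$ is its convolution with a Gaussian of variance $v=1+\kappa t-\Psi^2\in[\frac12,2]$. After rescaling by $\sqrt v$, Lemma 8 applies, and the Jacobian of $s^i_t$ is $(A-\mathrm{Id})/v$. Hence there are functions $a_t\ge0$ with $\|a_t\|_{L^{\ell-1}(P^i_t)}\le2\ell^{-4}$ such that
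$$\langle s^i_t(y+\delta)-s^i_t(y),\delta\rangle\le\big(-\tfrac12+a_t(y)\big)|\delta|^2\qquad\text{for }|\delta|\le\rho.\tag{5}$$

For a point $y$ and a continuous path $\beta$ with $\beta_0=0$, let $\zeta_t(y,\beta)$ solve
$$\zeta_t=y+\int_0^ts^i_\tau(\zeta_\tau)\,d\tau+\sqrt{2+\kappa}\,\beta_t .$$
Call $(y,\beta)$ *good* if $\int_0^La_t(\zeta_t)\,dt\le1$. If $y\sim P^i_0$ and $\beta$ is an independent Brownian motion, then $\zeta_t\sim P^i_t$. The inequalities of Minkowski and Markov then give
$$\mathbb P\big((y,\beta)\text{ is not good}\big)\le(2L\ell^{-4})^{\ell-1}\le e^{-\ell}.\tag{6}$$

Suppose $(y,\beta)$ is good, $\beta'=\beta+(2+\kappa)^{-1/2}\int_0^\cdot u_\tau\,d\tau$, and $|y'-y|+\|u\|_{L^2[0,L]}\le\rho/3$. By (5), the difference $\delta_t$ of the two solutions satisfies $\frac d{dt}|\delta_t|\le(-\frac12+a_t)|\delta_t|+|u_t|$ as long as $|\delta_t|\le\rho$. Grönwall's inequality and Cauchy–Schwarz show that $|\delta_t|$ stays below $\rho$ and that
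$$|\zeta_L(y',\beta')-\zeta_L(y,\beta)|\le3\big(e^{-L/2}|y'-y|+\|u\|_{L^2[0,L]}\big).\tag{7}$$

**Step 2: the class dynamics forgets its starting point.** Define $z_i=\zeta_L(y^*,B)$, where $y^*\sim P^i_0$ is independent of everything else. We claim that
$$\mathbb P\big(|\zeta_L(y_0,B)-z_i|>1\mid I=i\big)\lesssim\epsilon.\tag{8}$$

Let $\eta=\rho^2$ and $W\sim p^i*\mathcal N(0,(1-\eta^2)\mathrm{Id})$. The Poincaré constant of $W$ is at most $2$. For independent standard Gaussians $G,G'$, the points $y=W+\eta G$ and $y'=W+\eta G'$ both have law $P^i_0$. They are within $\rho/3$ of each other except with probability $e^{-\ell}$. Put
$$\psi(y,y')=1-\exp\big(-\tfrac12|\zeta_L(y,B)-\zeta_L(y',B)|^2\big).$$
By (6) and (7), $\mathbb E\psi(y,y')\le2e^{-\ell}+9e^{-L}\eta^2d$.

Apply Lemma 3(a), with signal $W$ and noise $\eta$, to the real and imaginary parts of $y\mapsto e^{\sqrt{-1}\langle\theta,\zeta_L(y,B)\rangle}$. Averaging over $B$ and $\theta\sim\mathcal N(0,\mathrm{Id})$ gives
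$$\mathbb E\psi(y,y^*)\le\frac3{\eta^2}\,\mathbb E\psi(y,y')\le6e^{-5\ell/9}+27de^{-L}\lesssim\epsilon .$$
Markov's inequality proves (8).

**Step 3: the algorithm follows the class dynamics.** Condition on $I=i$. The path $\hat y$ solves the class dynamics with the additional adapted drift
$$u_t=\hat s_k(\hat y_{kh})-s^i_t(\hat y_t),\qquad k=\lfloor t/h\rfloor .$$
Let $\bar u$ equal $u$ until $\int|u|^2dt$ reaches $\ell$, and zero afterwards. This drift is too large for (7), so we introduce it gradually. For $\lambda\in[0,1]$, set
$$\beta^\lambda=B+\lambda(2+\kappa)^{-1/2}\int_0^\cdot\bar u_t\,dt .$$

The shift has energy at most $\ell/2$. By Girsanov's theorem there is a measure $\mathbb Q$ under which $y_0\sim P^i_0$ and $\beta^\lambda$ is an independent Brownian motion, with $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{\ell/2}$. By Cauchy–Schwarz and (6), the pair $(y_0,\beta^\lambda)$ is good except with probability $e^{-\ell/4}$.

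Take a union bound over $\lambda=j/J$ for $0\le j<J$, where $J=\lceil3\sqrt\ell/\rho\rceil$. All these pairs are good except with probability $Je^{-\ell/4}\le\epsilon$. Summing (7) over consecutive values of $\lambda$ then gives
$$|\zeta_L(y_0,\beta^1)-\zeta_L(y_0,B)|\le3\sqrt\ell.\tag{9}$$
Moreover, $\zeta_L(y_0,\beta^1)=\Phi(X)$ whenever $\int_0^L|u_t|^2dt\le\ell$.

**Step 4: the energy is small.** Now let $I$ be random. With probability at least $1-2\epsilon$, we have $I\ne0$ and $w_I\ge\epsilon/K$. In that case $x\le2L$ in Lemma 6. By Lemmas 6 and 7 and Markov's inequality, with probability $1-O(\epsilon)$,
$$\int_0^L|\hat s_k(y_{kh})-s^I_t(y_t)|^2dt\le2+112L^3\le\ell .$$
This event depends only on $I$ and the path. By Lemma 7 it also has probability $1-O(\epsilon)$ with $\hat y$ in place of $y$. Combining it with (8) and (9), we get $|\Phi(X)-z_I|\le3\sqrt\ell+1\le r$ with probability $1-O(\epsilon)$. ∎

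### 4.3 Proof of Theorem 4(b)

Let $f(y)=\mathbb E[F\mid X+\sigma_*Z=y]$, and define
$$\varphi(t,y)=\mathbb Ef\Big(y+\sqrt{\sigma_*^2-1-\kappa t}\;Z\Big),\qquad g=\varphi(L,\cdot).$$
Then $|\varphi|\le1$. Since $\sigma_*\ge2$, (1) gives $|\nabla\varphi|^2\le2/\sigma_*^2$. By Jensen's inequality, $\mathbb E|F-\varphi(0,y_0)|^2\le\mathrm{mmse}_F(\sigma_*)$.

The function $\varphi$ solves the first equation in (4), so Lemma 5 gives
$$\mathbb E|g(y_L)-\varphi(0,y_0)|^2\le6L/\sigma_*^2\lesssim\epsilon^2 .$$
Therefore $\mathbb E|F-g(y_L)|^2\le\mathrm{mmse}_F(\sigma_*)+O(\epsilon)$. The loss is bounded by $4$, so Lemma 7 lets us replace $y_L$ by $\Phi(X)$ at a further cost of $O(\epsilon)$. ∎

## 5 Instantiating the master theorem

### 5.1 Extracting, learning and clustering

Draw $m=\lceil K/\epsilon\rceil$ unlabeled samples $X_1,\dots,X_m$ from $p$, and define
$$Q(x)=\arg\min_{j\le m}|\Phi(x)-\Phi(X_j)| .$$

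**Corollary 9.** *Under Assumption 1, the following hold on average over the seed and the samples.*

*(a) For every feature $F$, the best predictor of $F$ that is constant on the cells of $Q$ has squared error at most $\mathrm{mmse}_F(\sigma_*)+O(\epsilon)$.*

*(b) Averaging $\lceil m/\epsilon\rceil$ labeled examples within cells achieves the same bound.*

*(c) Suppose the one-hot encoding $F$ of $I$ has $\mathrm{mmse}_F(\sigma_*)\le\epsilon$. For two samples $X,X'$ from $p$, drawn independently of the seed, the test $|\Phi(X)-\Phi(X')|\le2r$ decides whether they have the same class with error probability $O(\epsilon)$.*

*Proof.* (a) The probability that $I\ge1$ and no $X_j$ has class $I$ is $\sum_{i\ge1}w_i(1-w_i)^m\le K/m\le\epsilon$. Otherwise, the first $X_j$ of class $I$ has conditional law $p^I$ and is independent of the seed. Apply Theorem 4(a) to this point and to $X$. With probability $1-O(\epsilon)$ we get $|\Phi(X)-\Phi(X_{Q(X)})|\le2r$. On that event, $g(\Phi(X_{Q(X)}))$ is within $4r/\sigma_*=O(\epsilon)$ of $g(\Phi(X))$. This predictor is constant on cells, and Theorem 4(b) bounds its error.

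(b) Let $m'$ be the number of labels, and predict $0$ in empty cells. A cell with mass $\pi_j$ and $N_j$ labels has excess error at most $2/(N_j+1)$. Since $\mathbb E[1/(N_j+1)]\le1/(m'\pi_j)$, the total excess is at most $2m/m'\le2\epsilon$.

(c) With probability $1-O(\epsilon)$, both images lie within $r$ of the points $z_i$ of their classes, and both values of $g$ lie within $1/2$ of the one-hot labels. Equal classes then give distance at most $2r$. Different classes give distance at least $(\sqrt2-1)\sigma_*/2$. This exceeds $2r$ once $\epsilon$ is below an absolute constant, and for larger $\epsilon$ there is nothing to prove. ∎

### 5.2 Examples

**Example 1** (Log-concave and generated classes). By Lemma 3(a), the theorem covers $\Psi^{-2}$-strongly log-concave classes, as in Li and Chen [2024]. It also covers classes that are $\Psi$-Lipschitz images of a standard Gaussian, which may lie on curved manifolds. If the classes are the leaves of a hierarchy, the same $Q$ predicts the label at every level decided by noise $\sigma_*$.

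**Example 2** (Continuous features). Let $X=G(\theta,\zeta)$, where $\zeta$ is standard Gaussian and $\theta\in[0,1]^k$ is independent with an arbitrary law. Suppose $G$ is $\Psi$-Lipschitz in $\zeta$ and $\Lambda$-Lipschitz in $\theta$. Split the cube into boxes of diameter at most $\Psi/\Lambda$, and condition on one box.

At noise $2\Psi$, the Gaussian Poincaré inequality with (1) controls the dependence on $\zeta$, and (2) controls the dependence on $\theta$. They give
$$\mathrm{Var}\,\mathbb E[g\mid X]\le\big(\tfrac14+e^{1/4}-1\big)\,\mathbb E\,\mathrm{Var}(g\mid X).$$
So each box is featureless, and $K_\epsilon(2\Psi)\le\lceil\Lambda\sqrt k/\Psi\rceil^k$. This handles continuous attributes, where neighboring classes overlap almost completely.

**Example 3** (Classes invisible to moments). Let $p^\pm$ consist of $b=d/k$ independent blocks, each with density $1\pm\frac12\prod_{j\le k}\sin x_j$ relative to the standard Gaussian on $\mathbb R^k$. By bounded perturbation and tensorization, both have Poincaré constant at most $3$. Their moments of degree less than $k$ agree.

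At noise $\sigma_*$, the sum over blocks of $\prod_jy_j$ has mean $\pm\frac b2e^{-k/2}$ and variance at most $b(1+\sigma_*^2)^k$. For constant $\epsilon$, Chebyshev's inequality shows that Corollary 9(c) applies with $k=\Theta(\ln d/\ln\ln d)$.

### 5.3 Arbitrary distributions

The next result shows that $K_\epsilon$ can be large only if the sampler really decides a large amount of information. Here $H$ denotes Shannon entropy.

**Proposition 10.** *For every $p$, $\sigma>0$ and $0<\theta\le1/2$, there is a countable partition of $\mathbb R^d$, with label $I$, such that*
$$H(I)<\infty,\qquad H(I\mid X+\sigma Z)\le\theta H(I),$$
*and every cell of positive mass is featureless at noise $100\sigma/\theta^2$. Consequently $\ln K_\epsilon(100\sigma/\theta^2)\le H(I)/\epsilon$.*

The proof is in Appendix A.3.

## 6 Hardness when the windows are out of order

**Assumption 2** (Subexponential quadratic residuosity). Let $N$ be a product of two random $\lambda/2$-bit primes congruent to $3$ modulo $4$, and let $a$ be uniform among residues with Jacobi symbol $1$. There is $c\in(0,1]$ such that, for large $\lambda$, no algorithm running in time $2^{\lambda^c}$ decides whether $a$ is a square with probability at least $0.55$.

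**Theorem 11.** *Under Assumption 2 there is a constant $C$ with the following property. For large $d$ there are a number $\Psi$ and a random mixture $p$ of nine classes on $\mathbb R^d$ such that:*

*(a) With probability $1-o(1)$, every class has Poincaré constant at most $\Psi^2$.*

*(b) For some $\tau\ge\Psi/(\ln d)^C$, the class is determined by $X+\tau Z$ with error probability $d^{-\omega(1)}$.*

*(c) An explicit program computes the exact score of $p_\sigma$, at any point and any $\sigma$, with $\mathrm{poly}(d)$ arithmetic operations and exponentials.*

*(d) Let $F$ be the indicator of a designated class, which has weight $1/4-o(1)$. No polynomial-time algorithm, given this program and labeled samples, predicts $F$ on a fresh sample with error probability at most $1/5$.*

**Remark.** The classes are determined by $p$, so the obstruction is computational. Indeed, Lemma 3(a) gives $\mathbb E\,\mathrm{Var}(f(X)\mid I)\le(1+\Psi^2/\tau^2)\,\mathrm{mmse}_{f}(\tau)$. Every function of $X$ decided at noise $\tau$ with negligible error is therefore a function of the class, up to negligible error.

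*Proof.* Let $\lambda$ be the least even integer above $(\ln d)^{2/c}$, and draw $N$ as in Assumption 2.

**Construction.** Consider the following *elementary permutations* of $\mathbb Z_N^2$, where $t$ is a constant:
$$(a,b)\ \mapsto\ (b,a),\quad(a,2b),\quad(a,b/2),\quad(a,b+a),\quad(a,b+t).$$
The update $b\leftarrow b+ga$ is a word of length $O(\lambda)$ in these maps: halve $b$ a total of $\lambda$ times, then apply Horner's rule to the bits of $g$. For a unit $g$, perform $b\leftarrow b+ga$, then $a\leftarrow a-g^{-1}b$, then $b\leftarrow b+ga$, and swap. This word maps $(a,b)$ to $(ga,-g^{-1}b)$.

Take these words for $3\lambda$ independent uniform squares $g_j\in\mathbb Z_N^*$. Products over distinct nonempty subsets of the $g_j$ are pairwise independent and uniform. By Chebyshev's inequality and a union bound, they cover all unit squares except with probability $2^{-\lambda}$. Also take the $\lambda$ words $b\leftarrow b+2^j$, padded with the identity to length two.

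Represent each word by a directed cycle whose arcs carry its elementary permutations. Glue the cycles at one node, the *hub*. The resulting graph has $J=O(\lambda^2)$ arcs. Give each node its own block of $2\lambda$ coordinates of $\mathbb R^d$, and let $\mathrm{enc}(u)\in\{\pm1\}^{2\lambda}$ be the binary encoding of $u\in\mathbb Z_N^2$.

Put $G=2\lambda^2$ and $\tau=1/\lambda$. For an arc $e$ carrying $\pi$, a state $u$, and $\theta\in\{0,1/G,\dots,1\}$, define a point $x(e,u,\theta)$. It equals $(1-\theta)\mathrm{enc}(u)$ in the block of the tail of $e$, equals $\theta\,\mathrm{enc}(\pi u)$ in the block of the head, and is zero elsewhere. Let $p$ be the law of $x(e,u,\theta)+\tau Z$ for uniform $(e,u,\theta)$.

At the hub, the class of $(a,b)$ is the pair of Legendre symbols of $a$ modulo the two primes. There are nine such pairs. Each full word preserves them, so the class extends consistently along every cycle. Let $F$ indicate the class of unit squares.

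**(a)** Fix a class and a smooth function $f$. Let $\mathcal E=\mathbb E|\nabla f|^2$ under that class, and put $\bar f(x)=\mathbb Ef(x+\tau Z)$. Then $\mathrm{Var}f\le\tau^2\mathcal E+\mathrm{Var}\bar f$.

Points with consecutive values of $\theta$ are at distance at most $\tau$. Fix $(e,\theta)$ and let $u$ be uniform in the class. By (2) and the Gaussian Poincaré inequality, one such step changes $\bar f$ by at most $\tau\sqrt{2J(G+1)\mathcal E}$ in $L^2$.

Start from a random point of the class and walk back to the hub. Draw a uniform unit square $g$ and a uniform $t\in\mathbb Z_N$. Traverse cycles whose multipliers have product $g$, and then the cycles that add $t$ to $b$. The walk takes at most $2JG$ steps. Given the route, the state stays uniform in the class, because all the maps are permutations.

The endpoint is uniform among the hub states of the class and is independent of the start. Hence
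$$\mathrm{Var}\bar f\le\mathbb E\big|\bar f(\text{start})-\bar f(\text{end})\big|^2\le(2JG)^2\cdot2J(G+1)\,\tau^2\mathcal E .$$
This proves (a) with $\Psi=\tau\lambda^{O(1)}$.

**(b)** Every point $x(e,u,\theta)$ has a block whose entries have magnitude at least $1/2$. Any other such point at $\ell_\infty$ distance less than $1/2$ has the same signs in that block, and so has the same class. The class is therefore determined whenever the total noise, of variance $2\tau^2$, is below $1/4$ on the $O(\lambda^3)$ coordinates in use. This fails with probability $O(\lambda^3)e^{-\lambda^2/64}=d^{-\omega(1)}$.

**(c)** Fix $(e,\theta)$. Its contribution to the density is a sum, over pairs $(u,\pi u)$, of a product of one Gaussian factor per coordinate. The valid pairs are described by comparisons with $N$ and by conditions such as $a+b-b'\in\{0,N\}$. Reading the bits from least to most significant, these conditions can be checked with $O(1)$ bits of memory for carries and comparisons. Dynamic programming thus evaluates the sum and its gradient in polynomial time. There are only $J(G+1)$ pairs $(e,\theta)$, and the program does not use the factorization of $N$.

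**(d)** Given a challenge $(N,a)$, draw the $g_j$ and build the program. To generate a labeled sample, draw a uniform $a'\in\mathbb Z_N$. If its Jacobi symbol is not $1$, the label is $0$. Otherwise replace it by a uniform unit square times a uniform sign. The sign gives the label, because $-1$ is a nonsquare with Jacobi symbol $1$. Then draw $b$, $e$ and $\theta$ uniformly, carry $(a',b)$ from the hub to the tail of $e$, and add the noise.

Form the test point from $a$ in the same way. It is a sample of $p$ conditioned on an event of probability $1/2-o(1)$. A predictor with error at most $1/5$ therefore decides whether $a$ is a square with probability $0.6-o(1)$. Its running time is $\mathrm{poly}(d)\le2^{\lambda^c}$, contradicting Assumption 2. ∎

## 7 Conclusion

When few classes account for what a diffusion model has decided, all features decided slightly earlier can be read off its denoiser in polynomial time. When the order of the windows is reversed, a model can generate a class perfectly while that class remains computationally unrecognizable.

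**Limitations and future directions.** We do not know what happens when $|T_{\rm upper}-T_{\rm lower}|=o(\ln\ln d)$. In particular, a constant gap might suffice. The hardness result is conditional and concerns worst-case mixtures. We have not optimized the logarithmic factors or the number of score evaluations, and we have not tested the procedure on trained models.

## A Deferred proofs

### A.1 Proof of Lemma 7

Let $v_t=1+\kappa t$, and let $m_t$ be the posterior mean of $X$ at noise variance $v_t$. Then $s_t(y)=(m_t(y)-y)/v_t$ and $\mathbb E|s_t(y_t)|^2\le d$.

The derivative of the optimal squared denoising error with respect to the noise variance is $\mathbb E|\nabla m_t|^2$ (see Benton et al. [2024]). That error is at most $2d$, so
$$\int_0^L\mathbb E|\nabla m_t(y_t)|^2dt\le2d/\kappa=2dL .$$
Since $m_t$ solves the second equation in (4), Lemma 5 gives
$$\int_0^L\mathbb E|m_t(y_t)-m_{kh}(y_{kh})|^2dt\le6hdL .$$
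Also $\mathbb E|y_t-y_{kh}|^2\lesssim hd$ and $|v_t-v_{kh}|\le h$. Therefore
$$\int_0^L\mathbb E|s_t(y_t)-s_{kh}(y_{kh})|^2dt\lesssim hdL\le\epsilon^2 .$$
Together with Assumption 1, this proves the first claim.

Girsanov's theorem and Pinsker's inequality bound the total variation between the path laws by $O(\epsilon)$. Given its initial point, either path is independent of $(X,I,F)$. So the same bound holds for the joint laws. ∎

### A.2 Proof of Lemma 8

The plan is to bound $A$ against low-degree polynomial vector fields, approximate $A$ by a polynomial $B$, and use powers of $B$ as the vector fields.

Translate so that $\mathbb EX=0$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and let $\Pi_k$ be the orthogonal projection onto $\mathcal P_k$ in $L^2(\mathrm{law}(Y))$. We use two elementary facts.

- If $W(x,z)$ has degree at most $k$ in $z$, its Hermite expansion gives $\|\nabla_zW(X,Z)\|_2\le\sqrt k\,\|W(X,Z)\|_2$.
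- The map $G\mapsto\mathbb E\,G(X+\cdot)$ is a bijection of $\mathcal P_k$, because it preserves top-degree terms.

**Lemma 12.** *If $v$ is a polynomial vector field of degree at most $k$ and $\alpha^2k\le1/4$, then*
$$\mathbb E\langle v(Y),A(Y)v(Y)\rangle\le4\alpha^2\,\mathbb E|v(Y)|^2 .$$

*Proof.* Choose $G\in\mathcal P_k$ so that $W(x,z)=\langle v(x+z),x\rangle-G(x+z)$ satisfies $\mathbb EW(X,z)=0$ for every $z$. We have $\nabla_xW=v(x+z)+\nabla_zW$. The Poincaré inequality in $x$ gives
$$\|W\|_2\le\alpha\|v(Y)\|_2+\alpha\sqrt k\,\|W\|_2,$$
so $\|W\|_2\le2\alpha\|v(Y)\|_2$. The left side of the claim equals $\mathbb E\,\mathrm{Var}(\langle v(Y),X\rangle\mid Y)$, which is at most $\|W\|_2^2$. ∎

**Lemma 13.** *Let $f$ be a vector-valued polynomial and $\phi(y)=\mathbb E[f(X)\mid Y=y]$. If $\alpha^2k\le1/3$, then*
$$\|\phi-\Pi_k\phi\|_2\le\big(2\alpha^2(k+1)\big)^{(k+1)/2}\,\|f(X)\|_2 .$$

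*Proof.* We may treat each coordinate separately. Let $g=\phi-\Pi_k\phi$ and $u(x)=\mathbb E\,g(x+Z)$, and set
$$b_j^2=\sum_{i\le j}\frac{\mathbb E|\nabla^iu(X)|^2}{i!},\qquad c_j^2=\sum_{i\le j}\frac{|\mathbb E\nabla^iu(X)|^2}{i!}.$$
By the Hermite expansion, $b_j$ is the norm of the projection of $g(X+Z)$ onto functions of $(X,Z)$ that have degree at most $j$ in $Z$. Likewise, $c_j$ is the norm of its projection onto polynomials of degree at most $j$ in $Z$ alone. The Poincaré inequality gives
$$b_j^2-c_j^2\le\alpha^2(j+1)\,b_{j+1}^2.\tag{10}$$

Let $j\le k$ and $R\in\mathcal P_j$. Choose $G\in\mathcal P_j$ with $\mathbb E\,G(X+z)=R(z)$, and put $W=G(Y)-R(Z)$. Then
$$\|W\|_2^2\le\alpha^2\|\nabla G(Y)\|_2^2\le\alpha^2j\,\|G(Y)\|_2^2=\alpha^2j\big(\|R(Z)\|_2^2+\|W\|_2^2\big),$$
so $\|W\|_2^2\le\frac12\|R(Z)\|_2^2$. Since $g(Y)$ is orthogonal to $G(Y)$,
$$|\mathbb E\,g(Y)R(Z)|=|\mathbb E\,g(Y)W|\le b_j\|W\|_2 .$$
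Hence $c_j^2\le b_j^2/2$, and (10) becomes $b_j^2\le2\alpha^2(j+1)b_{j+1}^2$.

Iterating for $j=0,\dots,k$ and using $b_{k+1}\le\|g\|_2$, we get $b_0\le(2\alpha^2(k+1))^{(k+1)/2}\|g\|_2$. Finally,
$$\|g\|_2^2=\mathbb E\,g(Y)f(X)\le b_0\|f(X)\|_2 .\qquad∎$$

**Lemma 14.** *Let $q$ be a vector-valued polynomial of degree at most $k$. If $s\ge2$ is a power of two and $\alpha^2s^2k\le1$, then $\|q(Y)\|_s\le2s^{k/2}\|q(Y)\|_2$.*

*Proof.* Let $N(x)=\|q(x+Z)\|_2$. Gaussian hypercontractivity gives $\|q(Y)\|_s\le s^{k/2}\|N(X)\|_s$. Also $|\nabla N|\le\sqrt k\,N$. For $a=2,4,\dots,s/2$, the Poincaré inequality gives
$$\mathrm{Var}(N^a)\le\alpha^2a^2k\,\mathbb EN^{2a}\le\tfrac14\mathbb EN^{2a}.$$
Thus $\|N\|_{2a}\le(4/3)^{1/(2a)}\|N\|_a$. Multiplying these bounds gives $\|N\|_s\le2\|N\|_2=2\|q(Y)\|_2$. ∎

*Proof of Lemma 8.* By (3), $\|X\|_{8\ell}\le\sqrt d$ when $C_0$ is large.

**Approximation.** Put $D=\ell^2$, and let $f,\phi$ be as in Lemma 13. The increment $(\Pi_k-\Pi_{k-1})\phi$ has $L^2$ norm at most $(2\alpha^2k)^{k/2}\|f\|_2$. Lemma 14 with $s=4\ell$ gives
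$$\|\Pi_D\phi\|_{4\ell}\le2\sum_{k\le D}(8\ell\alpha^2D)^{k/2}\|f\|_2\le4\|f\|_2 .$$
So $\|\phi-\Pi_D\phi\|_{4\ell}\le5\|f\|_{4\ell}$. Lemma 13 also gives $\|\phi-\Pi_D\phi\|_2\le\ell^{-D}\|f\|_2$. Interpolating, with weight $1/(2\ell-1)$ on the $L^2$ norm,
$$\|\phi-\Pi_D\phi\|_{2\ell}\le5\,\ell^{-\ell/2}\|f\|_{4\ell}.$$
Apply this to $m=\mathbb E[X\mid Y]$ and $S=\mathbb E[XX^\top\mid Y]$, and set
$$B=\Pi_DS-(\Pi_Dm)(\Pi_Dm)^\top .$$
This is a symmetric matrix polynomial of degree at most $2D$. Since $A=S-mm^\top$,
$$\|A-B\|_\ell\le30\,d\,\ell^{-\ell/2}\le\alpha^2.\tag{11}$$

**Operator norm.** Let $s=\ell-1$, which is odd. If $(b,e)$ is an eigenpair of $B$ with $|e|=1$, then $|b|\le\langle e,Ae\rangle+|A-B|$, because $A\succeq0$. Multiplying by $b^{s-1}\ge0$ and summing,
$$\mathrm{tr}\,(B^2)^{s/2}\le\mathrm{tr}(AB^{s-1})+|A-B|\,\mathrm{tr}\,B^{s-1}.$$
The columns of $B^{(s-1)/2}$ have degree at most $\ell^3$, so Lemma 12 gives
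$$\mathbb E\,\mathrm{tr}(AB^{s-1})\le4\alpha^2\,\mathbb E\,\mathrm{tr}\,B^{s-1}.$$
Write $\Gamma^s=\mathbb E\,\mathrm{tr}\,(B^2)^{s/2}$. Hölder's inequality and (11) yield $\Gamma^s\le5\alpha^2d^{1/s}\Gamma^{s-1}$, so $\Gamma\le6\alpha^2$. Using (11) once more,
$$\big\|\,\|A(Y)\|_{\rm op}\big\|_s\le7\alpha^2 .$$

**Nearby points.** Let $W=X-m(Y)$ and $\rho_0=e^{-\ell/10}$. The posterior at $y+u$ is the posterior at $y$ tilted by $e^{\langle u,W\rangle}$. The normalizing constant is at least $1$ by Jensen's inequality. Hence $A(y+u)\preceq\mathbb E[WW^\top e^{\langle u,W\rangle}\mid Y=y]$, and
$$A^*(y)\le\|A(y)\|_{\rm op}+\rho_0\,\mathbb E\big[|W|^3e^{\rho_0|W|}\mid Y=y\big].$$
By Jensen's inequality and (3), $\|W\|_{6\ell}\le2\sqrt d$ and $\|e^{\rho_0|W|}\|_{2\ell}\le2$. The last term therefore has $L^s$ norm at most $16\rho_0d^{3/2}\le\alpha^2$. We conclude that $\|A^*(Y)\|_s\le8\alpha^2\le\ell^{-4}$. ∎
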